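# Worst-Case Packet Complexity of Distributed Energy Management: Event-Triggering Can Lower Its Order for One Carrier but Not for Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many packets $N$ participants with private convex costs must exchange to dispatch $d$ energy carriers to accuracy $\varepsilon$. Packets have $b$ bits and are counted per link. It is assumed that $\varepsilon\le 1/(dN)$ and that $b$ exceeds $\log^2(1/\varepsilon)$ by a factor depending only on $d$. For $d\ge2$, the optimal worst-case number is $\Theta(N+Nd\log(1/\varepsilon)/\log b)$ on every connected network, and a periodic algorithm attains it. The lower bound covers all randomized event-triggered algorithms that finish within $2^b$ clock ticks. A single carrier behaves differently. Time-triggered algorithms still need the above order, but on networks of diameter at most $N^{1-\nu}$, with $\nu>0$ fixed, randomized event-triggering replaces $\log b$ by $\log(bN)$, and this is optimal. A constant number of packets per participant, on average, then gives any fixed inverse-polynomial accuracy. Under further conditions on $\varepsilon$, the multi-carrier bound also holds for a single mode switch after prior communication and, for $d\ge3$, for identical quadratic costs.**

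***Index Terms*—Communication complexity, distributed algorithm, economic dispatch, event-triggered communication, multi-energy systems.**

## I. Introduction

A multi-energy system (MES) couples electricity, heat and gas through devices whose costs and operating regions are private. Its energy management problem (EMP) is to balance all carriers at minimum cost by communication between neighbors. Event-triggered algorithms aim to reduce this communication by letting the data decide when a participant transmits [1]–[5].

Li, Gao, Gao, Zhang and Zhou [1] combine Newton directions with a dynamic trigger for an MES that switches between islanded and network-connected modes. They prove asymptotic convergence and count transmissions in simulations. They also argue that the EMP of an MES is harder than that of a power system. This raises three questions. How many transmissions are necessary? How much can the best trigger save over a periodic schedule? Does the number of carriers change the answer? The lack of guarantees on the second question is also noted in the survey [6].

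Existing lower bounds do not answer these questions. The bit complexity of convex optimization and resource allocation is studied in [8]–[11]. However, a bound of $Nd\log(1/\varepsilon)$ bits, the order obtained in [9], amounts to only one price vector per participant. Round lower bounds for selection and linear programming [12]–[14] force a long conversation across a cut, but they do not force most participants to take part repeatedly. The finite-sum bounds of [15], [16] restrict the algorithm to local oracle answers and use high-dimensional instances.

The contributions are as follows. They hold for the model and parameter range of Section II.

1) For two or more carriers, the worst-case number of packets is determined up to absolute constants on every connected network. Event-triggering, randomization and second-order information can improve on the best periodic algorithm by at most a constant factor.

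2) For one carrier, the number is determined for time-triggered algorithms on every network, and for event-triggered algorithms on networks of diameter at most $N^{1-\nu}$. The ratio is unbounded. Hence two carriers are provably harder than one.

3) At sufficiently high accuracy, the multi-carrier bound survives a warm start in islanded mode. For three or more carriers it also holds when all costs are the same quadratic.

The main new ingredients are a multiparty game in which a constant fraction of the participants must be contacted at each of many levels, and an embedding of this game in the EMP whose precision is independent of $N$ when $d\ge2$.

Several tools are borrowed. Encoding a path in a tree by an optimum is standard in round lower bounds [14]. The masking distribution follows work on set disjointness [17], [18], and Lemma 1 adapts the Hellinger argument of [19]. Revealing an instance link by link is familiar from oracle bounds [15]. The upper bounds adapt known methods: cutting planes with accuracy certificates [20], the reduction of allocation to selection [21], and selection by sampling [22], [12]. A $\log N$ saving for well-conditioned smooth finite sums appears in [16].

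## II. System Model and Problem Formulation

### A. Energy Management Model

The participants are numbered $0,\dots,N-1$. Participant $i$ chooses its net injection $x_i\in\Omega_i$, that is, its generation minus its loads. The region $\Omega_i\subset[-1,1]^d$ is nonempty, compact and convex. The cost $W_i:\Omega_i\to[-1,1]$ is convex and lower semicontinuous. Only participant $i$ knows $(\Omega_i,W_i)$. The EMP is

$$\mathrm{OPT}=\min\Big\{\sum_iW_i(x_i):\ \sum_ix_i=0,\ x_i\in\Omega_i\Big\},\tag{1}$$

and it is assumed to be feasible. This is problem (30)–(32) of [1] after a shift and scaling, without the requirement of strong convexity. Participant $0$ is the main network (MN) agent. Islanded mode corresponds to $\Omega_0=\{0\}$.

An *$\varepsilon$-dispatch* is a choice of $x_i\in\Omega_i$ such that

$$\Big\|\sum_ix_i\Big\|\le\varepsilon,\qquad\sum_iW_i(x_i)\le\mathrm{OPT}+\varepsilon.\tag{2}$$

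### B. Communication Model

The network is a connected undirected graph of diameter $D$. The graph and the parameters are known to all. Time consists of at most $2^b$ slots. In each slot, a participant may send one $b$-bit packet on any of its links. Its decisions may depend arbitrarily on its data, the slot number, the packets received earlier and a shared random seed. Local computation is unrestricted. At the end, participant $i$ outputs $x_i$.

An algorithm is *correct* if it produces an $\varepsilon$-dispatch with probability at least $2/3$ on every instance. Its cost is the supremum over instances of the expected number of packets. Let $E_{\rm ev}$ be the infimum of this cost over all correct algorithms. Let $E_{\rm tt}$ be the infimum over correct *time-triggered* algorithms, for which the slots and links used do not depend on the data. Clearly $E_{\rm ev}\le E_{\rm tt}$.

Logarithms are to base two, and $L=\log(1/\varepsilon)$. Implied constants are absolute unless stated otherwise.

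*Assumption 1:* $N\ge3$, $\varepsilon\le1/(dN)$ and $b\ge(2d)^{C_0d}L^2$, where $C_0$ is a sufficiently large absolute constant.

*Remark 1:* The model includes digital implementations of static and dynamic triggers. It allows information to be carried by timing and silence [7]. The lower bounds also apply to algorithms with shorter packets, since these can be padded. A broadcast counts once for each receiving neighbor. Thus, on networks of bounded degree, the results also give the order of the number of broadcasts.

## III. Distributed Algorithms

Both algorithms use a fixed breadth-first spanning tree.

### A. Periodic Algorithm for Any Number of Carriers

Set

$$R=3N/\varepsilon,\qquad\rho=\varepsilon/5,\qquad\alpha=\rho/(4dNR),\qquad\eta=b^{-1/8}.$$

For a price vector $y$, let $x_i(y)$ minimize $W_i(x)-\langle y,x\rangle$ over $\Omega_i$.

**Algorithm 1.** All participants maintain the same convex set $K$, initially $Q=[-R,R]^d$. They perform $\lfloor d\log(1/\alpha)/\log(1/\eta)\rfloor+1$ rounds of the following steps.

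1) By a common rule, choose at most $b^{1/4}$ prices $y_t\in K$ that meet every convex subset of $K$ of volume at least $\eta\operatorname{vol}K$. If $\operatorname{vol}K=0$, choose none.

2) Each participant rounds $x_i(y_t)$ and $W_i(x_i(y_t))$ to multiples of $\rho/(dNR)$. These values are summed up the tree. The totals, denoted by $S_t$ and $V_t$, are sent back down.

3) Replace $K$ by $\{y\in K:\langle S_t,y-y_t\rangle<0\text{ for every new }t\}$.

Finally, all participants compute the same probability vector $\lambda$, indexed by all prices tried, that minimizes

$$\sum_t\lambda_tV_t+R\Big\|\sum_t\lambda_tS_t\Big\|_1.\tag{3}$$

Participant $i$ outputs $x_i=\sum_t\lambda_tx_i(y_t)$.

### B. Event-Triggered Algorithm for One Carrier

Let $d=1$ and $\Delta=\varepsilon/(3N)$. Participant $i$ chooses a minimizer $\mu_i$ of $W_i$ and uses the grid $(\mu_i+\Delta\mathbb Z)\cap\Omega_i$. A step between adjacent grid points is an *offer*. There are at most $n_0=6N^2/\varepsilon$ offers. The *key* of an offer is its cost increment, rounded down to a multiple of $\varepsilon/n_0$. Ties are broken by participant and then by increasing grid position.

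Let $k^*$ be the integer nearest to zero that satisfies

$$\Big|k^*+\sum_i\lfloor\mu_i/\Delta\rfloor\Big|\le2N.\tag{4}$$

Let $r_0$ be $k^*$ plus the number of offers lying below the points $\mu_i$. The root obtains $r_0$ by summation. Starting from their lowest grid points, the participants will accept the $r_0$ offers with the smallest keys. If $r_0>0$, the last accepted key is found as follows.

**Algorithm 2.** Set $m=\lceil\sqrt b\,N/D\rceil$. Maintain an interval $\mathcal O$ of offers, initially all of them, and the rank $r$ of the target within it. While $|\mathcal O|>1$, perform these steps.

1) Draw $m$ independent uniform offers from $\mathcal O$. To do so, count the offers in each subtree and split the number $m$ multinomially down the tree.

2) A participant is triggered to report a key when one of its offers is drawn. These keys are packed into packets and forwarded to the root.

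3) The root forms their empirical distribution function $\widehat F$ and announces the interval
$$\mathcal O'=\{z\in\mathcal O:|\widehat F(z)-r/|\mathcal O||\le m^{-1/2}\}.$$

4) Count the offers below and within $\mathcal O'$. If it contains the target and $|\mathcal O'|\le1+4|\mathcal O|/\sqrt m$, replace $\mathcal O$ by $\mathcal O'$ and update $r$.

The root then collects and announces the remaining key.

## IV. Optimality Results

Assumption 1 is in force throughout. The proofs are given in the Appendix.

*Theorem 1:* Let $d\ge2$. On every connected network, both $E_{\rm ev}$ and $E_{\rm tt}$ are

$$\Theta\Big(N+\frac{NdL}{\log b}\Big).$$

*Theorem 2:* Let $d=1$. On every connected network, $E_{\rm tt}=\Theta(N+NL/\log b)$, while

$$E_{\rm ev}=\Omega\Big(N+\frac{NL}{\log(bN)}\Big),\qquad E_{\rm ev}=O\Big(N+\frac{NL}{\log(bN/D)}\Big).$$

If $D\le N^{1-\nu}$ with $\nu>0$, these two bounds match up to a factor $O(1/\nu)$. On a path, $E_{\rm ev}=\Theta(E_{\rm tt})$.

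Table I shows the separation for $\varepsilon=N^{-a}$, $D\le N^{1-\nu}$ and $b$ polylogarithmic in $N$. Here $a>1$, $\nu$ and $d$ are fixed and $N\to\infty$.

**TABLE I. Optimal Worst-Case Number of Packets per Participant**

| | Time-triggered | Event-triggered |
|---|---|---|
| One carrier | $\Theta(\log N/\log\log N)$ | $\Theta(1)$ |
| Two or more carriers | $\Theta(\log N/\log\log N)$ | $\Theta(\log N/\log\log N)$ |

The next result concerns mode switching and Hessian information.

*Theorem 3:* There is an absolute constant $C_1$ such that the following statements hold on every connected network.

(a) Let $d\ge2$ and $dL\ge C_1\log b$. Suppose that the system first runs in islanded mode and may send up to $Nb$ packets free of charge. At a known slot, the MN agent learns its network-connected data. No other data change. Every algorithm that is correct for the new problem sends $\Omega(NdL/\log b)$ packets after the switch, in expectation, on some instance.

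(b) Let $d\ge3$, $N\ge5$ and $\varepsilon\le(dN)^{-C_1}$. The lower bound of Theorem 1 holds even if every cost is $W_i(x)=\|x\|^2/d$.

The free allowance in (a) is enough to solve the islanded problem with Algorithm 1. In (b), all Hessians are known in advance, and the difficulty comes only from the private convex operating regions.

*Remark 2:* The separation has a geometric cause. A convex function of one price can carry a local bump only if it has curvature around the bump. When $N$ participants carry bumps, these curvatures add up. One bump then moves the optimal price by only about $1/N$ of its width. With two prices, the positive part of an affine function can create a bump on a short arc of a parabola and vanish on the rest. Only one participant has to supply the curvature. A level of the hard instance therefore uses $O(\log b)$ bits of precision instead of $O(\log(bN))$.

## V. Conclusion

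Under Assumption 1, a periodic algorithm has the optimal worst-case packet count, up to a constant factor, for two or more carriers on every network. For one carrier, randomized event-triggering can save an unbounded factor. These are worst-case statements, so they are compatible with savings observed on particular systems. This paper does not determine the exact order for shorter packets, for broadcasts counted once on dense networks, or for one carrier on all networks of nearly linear diameter.

## Appendix

### A. Preliminary Knowledge

(F1) A convex body in $\mathbb R^d$ contains in its interior an open ellipsoid with at least $d^{-d}$ of its volume [23]. Open ellipsoids have VC dimension $O(d^2)$. Hence, for any Borel probability measure and $\beta\le1/2$, a sample of $O(d^2\beta^{-1}\log\beta^{-1})$ points meets all open ellipsoids of measure at least $\beta$ with positive probability [24].

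(F2) The empirical distribution function of $m$ independent samples from $F$ satisfies $\Pr(\sup|\widehat F-F|>t)\le2e^{-2mt^2}$ [25].

(F3) For distributions on a finite set, let $\mathrm{hel}(P,P')^2=1-\sum\sqrt{PP'}$. Then $\mathrm{hel}$ is a metric, and the total variation distance satisfies $\mathrm{TV}\le\sqrt2\,\mathrm{hel}$. If $\xi$ is a uniform bit and $\Pi$ has law $P_\xi$ given $\xi$, then $I(\xi;\Pi)\ge\mathrm{hel}(P_0,P_1)^2$. If the variables $\xi_u$ are independent given $\Gamma$, then $\sum_uI(\xi_u;\Pi\mid\Gamma)\le H(\Pi)$. See [19].

### B. Analysis of Algorithm 1

Apply (F1) to the uniform measure on $K$ with $\beta=d^{-d}\eta$. By Assumption 1, $b^{1/4}$ prices suffice in step 1. Each transmitted number has $O(L)$ bits, so the $(d+1)b^{1/4}$ numbers of a round fit in one packet. A round therefore uses $2(N-1)$ packets on a fixed schedule. There are $O(1+dL/\log b)$ rounds, which fit within $2^b$ slots.

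Let $\ell_t(y)=\langle S_t,y\rangle-V_t$. The rounding errors are at most $\rho/R$ in $S_t$, in the $\ell_1$ norm, and at most $\rho$ in $V_t$. Comparing the responses $x_i(y_t)$ with a solution of (1) gives

$$\ell_t(y_t)\ge-\mathrm{OPT}-2\rho.$$

The set formed in step 3 is convex and contains none of the new prices. Its volume is therefore at most $\eta$ times the previous volume. At the end, $\operatorname{vol}K<\alpha^d\operatorname{vol}Q$.

Take any $\hat y\in Q$. Some point $y\in(1-\alpha)\hat y+\alpha Q$ lies outside $K$, so $\ell_t(y)\ge\ell_t(y_t)$ for some $t$. Since $\|S_t\|_1\le2dN$, we have $|\ell_t(y)-\ell_t(\hat y)|\le4\alpha dNR=\rho$. Thus

$$\min_{\hat y\in Q}\max_t\ell_t(\hat y)\ge-\mathrm{OPT}-3\rho.$$

By the minimax theorem, the minimum of (3) is at most $\mathrm{OPT}+3\rho$. Convexity and the rounding bounds now give

$$\sum_iW_i(x_i)+R\Big\|\sum_ix_i\Big\|_1\le\mathrm{OPT}+\varepsilon.$$

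All total costs lie in $[-N,N]$, so the mismatch is at most $(2N+\varepsilon)/R\le\varepsilon$. This proves (2). Hence $E_{\rm tt}=O(N+NdL/\log b)$ for every $d\ge1$. ∎

### C. Analysis of Algorithm 2

Let $\Phi(k)$ be the least total cost of grid points $\mu_i+k_i\Delta$ with $\sum_ik_i=k$. By convexity, it is obtained by accepting the cheapest increments first. Thus $\Phi$ is convex on an interval of integers, and it is smallest at $0$.

Round each coordinate of a solution of (1) to the grid in the direction of $\mu_i$. This does not increase the cost, and the resulting sum $k'$ satisfies (4). The integer $k^*$ lies between $0$ and $k'$, so $\Phi(k^*)\le\Phi(k')\le\mathrm{OPT}$.

The keys of each participant increase with grid position, so the accepted offers define a point of its grid. Rounding the increments adds at most $\varepsilon$ to the total cost. By (4), the mismatch is at most $3N\Delta=\varepsilon$. The output therefore satisfies (2).

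Keys and counts have $O(L)=O(\sqrt b)$ bits. Each sampled key crosses at most $D$ links. One iteration thus uses $O(N+mD/\sqrt b)=O(N)$ packets.

Let $F(z)$ be the rank of $z$ in $\mathcal O$ divided by $|\mathcal O|$. By (F2), $\sup|\widehat F-F|\le m^{-1/2}$ with probability greater than $1/2$. In that case $\mathcal O'$ contains the target, and all its members satisfy $|F(z)-r/|\mathcal O||\le2m^{-1/2}$. Hence step 4 accepts.

Each acceptance multiplies $|\mathcal O|-1$ by at most $8/\sqrt m$. Since $m\ge\sqrt b$ is large, the expected number of iterations is $O(1+L/\log m)$. By Markov's inequality, the algorithm finishes within $2^b$ slots with probability at least $2/3$. As $\log m\ge\frac12\log(bN/D)$, the upper bound on $E_{\rm ev}$ in Theorem 2 follows. ∎

### D. The Hidden Path Game

Fix integers $n,h\ge1$ and an alphabet $\mathcal A$ of size $B$. A *node* is a word over $\mathcal A$ of length between $1$ and $h$. There are a coordinator and $2n$ players, divided into two groups of size $n$.

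The coordinator holds independent uniform bits $Y_u$, one for each node. Player $i$ holds a table $(X_{i,u})_u$. Given $Y$, all entries are initially independent, with

$$X_{i,u}=\begin{cases}\varnothing&\text{with probability }2/3,\\(1-Y_u,a),\ a\text{ uniform in }\mathcal A,&\text{with probability }1/3.\end{cases}$$

Independently, draw uniform letters $A_0,\dots,A_h$ and players $I_1,\dots,I_h$. Player $I_l$ is uniform in the first group for odd $l$ and in the second group for even $l$. Put $u_l=(A_0,\dots,A_{l-1})$. For $l=1,\dots,h$, *plant $l$* overwrites one entry:

$$X_{I_l,u_l}=(Y_{u_l},A_l).$$

Players see only their final tables.

In an *exchange*, the coordinator sends at most $3b$ bits privately to a player of its choice and receives at most $3b$ bits in reply. It first makes $M_0=12nb$ preparatory exchanges. It is then told $A_0$, makes further exchanges, and guesses $A_h$. The transcript of all exchanges is denoted by $\pi$.

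The first lemma says that a plant at an unknown node is almost invisible.

*Lemma 1:* Fix a deterministic strategy, a number of exchanges, the letter told to the coordinator, a player $i$ and a set $U$ of $B$ nodes. Replace the random plants by any fixed collection of plants at nodes outside $U$. Let $P$ be the law of $(Y,\pi)$, and let $n_i$ be the expected number of exchanges with $i$. Let $P^{u,a}$ be the law when, in addition, $X_{i,u}$ is overwritten by $(Y_u,a)$. Then

$$\frac1{B^2}\sum_{u\in U}\sum_{a\in\mathcal A}\mathrm{TV}(P,P^{u,a})=O\Big(\sqrt{b(1+n_i)/B}\Big).$$

*Proof:* Regard player $i$ as one party and everyone else as a second party. Their conversation $\Pi$ has entropy $O(b(1+n_i))$.

For $u\in U$, generate $(X_{i,u},Y_u)$ from an independent uniform variable $\Gamma_u\in\{*,0,1\}$.

- If $\Gamma_u=*$, set $X_{i,u}=\varnothing$ and choose $Y_u$ uniformly.
- If $\Gamma_u=y\in\{0,1\}$, set $Y_u=y$. Choose a uniform letter $a$, and let $X_{i,u}$ be $\varnothing$ or $(1-y,a)$ according to a fair coin.

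This gives the required distribution. Let $\Gamma$ consist of these variables and all $Y_v$ with $v\notin U$. Put $J_u=I(X_{i,u},Y_u;\Pi\mid\Gamma)$. By (F3),

$$\sum_{u\in U}J_u=O(b(1+n_i)).\tag{5}$$

Fix $u$, and let $\Gamma_{-u}$ be $\Gamma$ without $\Gamma_u$. Let $\Pi_{x,y}$ be the law of $(\Gamma_{-u},\Pi)$ when $(X_{i,u},Y_u)$ is set to $(x,y)$ and the other tables are generated from the resulting $Y$. Apply (F3) to each value of $\Gamma_u$, conditioning also on $a$ when $\Gamma_u\ne*$. This gives

$$3J_u\ge\mathrm{hel}(\Pi_{\varnothing,0},\Pi_{\varnothing,1})^2+\sum_{y}\mathbb E_a\,\mathrm{hel}(\Pi_{\varnothing,y},\Pi_{(1-y,a),y})^2.\tag{6}$$

Given $\Gamma_{-u}$, the inputs of the two parties are independent. The law of the first depends only on $x$, and that of the second only on $y$. The input pairs producing a given conversation form a product set. Its probability therefore factors into a function of $x$ and a function of $y$. Consequently,

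$$\mathrm{hel}(\Pi_{x,y},\Pi_{\varnothing,1-y})=\mathrm{hel}(\Pi_{x,1-y},\Pi_{\varnothing,y}).$$

For $x=(y,a)$, two applications of the triangle inequality yield

$$\mathrm{hel}(\Pi_{x,y},\Pi_{\varnothing,y})\le\mathrm{hel}(\Pi_{x,1-y},\Pi_{\varnothing,1-y})+2\,\mathrm{hel}(\Pi_{\varnothing,0},\Pi_{\varnothing,1}).$$

Both terms on the right occur in (6). Thus, given $Y_u=y$, the laws of $(\Gamma_{-u},\Pi)$ with and without the extra plant are both within total variation $O(\sqrt{J_u})$ of $\Pi_{\varnothing,y}$, on average over $a$.

By the same product structure, the conditional law of the second party's input given $(\Gamma_{-u},\Pi)$ and $y$ does not depend on $x$. That input and $\Pi$ determine $(Y,\pi)$. Hence $\mathbb E_a\mathrm{TV}(P,P^{u,a})=O(\sqrt{J_u})$. Average over $u$ and use (5) and the Cauchy–Schwarz inequality. ∎

*Lemma 2:* Let $h\le b$ and $B\ge b^7$, with $b$ sufficiently large. A strategy that makes at most $nh/200$ exchanges after the preparation guesses $A_h$ with probability at most $1/10$.

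*Proof:* By averaging, we may fix the random seed. Pad the strategy to exactly $M=M_0+\lfloor nh/200\rfloor$ exchanges. Let $\pi_t$ be the first $t$ exchanges. Put $Z=(Y,A_0,\dots,A_h,I_1,\dots,I_h)$. Let $P_j$ describe the experiment in which only plants $1,\dots,j$ are carried out. The actual game is $P_h$, and $Z$ has the same law under every $P_j$.

*Step 1: detection times.* Given $Z$, the players' tables are independent. For a transcript consistent with the coordinator's strategy,

$$P_j(\pi_t\mid Z)=\prod_iq_i^j(\pi_t),$$

where $q_i^j$ is the conditional probability that player $i$ gives the recorded replies to the recorded queries. Define

$$\Lambda_l=q_{I_l}^l/q_{I_l}^{l-1},\qquad\delta=1/(100h).$$

Let $T_l$ be the first $t\le M$ at which $\Lambda_l(\pi_t)$ is undefined or lies outside $[1-\delta,1+\delta]$. Set $T_l=\infty$ if there is no such $t$, and set $T_0=M_0$. The ratio $\Lambda_l$ starts at one and changes only in exchanges with $I_l$. For $t<T_l$,

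$$(1-\delta)P_{l-1}(\pi_t\mid Z)\le P_l(\pi_t\mid Z)\le(1+\delta)P_{l-1}(\pi_t\mid Z).\tag{7}$$

*Step 2: a plant is rarely detected without its predecessor.* We claim that, with $\gamma=1/(200h)$,

$$P_0(T_1\le M_0)\le\gamma,\qquad P_{l-2}(T_l<\infty)\le\gamma\quad(2\le l\le h).\tag{8}$$

Let $l\ge2$. Condition on $A_0,\dots,A_{l-2}$, on $I_1,\dots,I_{l-2}$ and on $I_l=i$. Under $P_{l-2}$, the node $u_l$ is uniform among $B$ nodes, the letter $A_l$ is uniform, and both are independent of $(Y,\pi)$. Since $I_{l-1}\ne I_l$, we have $q_i^{l-1}=q_i^{l-2}$. Therefore $\Lambda_l$ is the likelihood ratio of $P^{u_l,A_l}$ to $P$ in Lemma 1.

Consider separately the events that this ratio first leaves $[1-\delta,1+\delta]$ upward and downward. On each event, the two probabilities differ by at least $\delta$ times its $P$-probability. Hence the exit probability is at most $2\,\mathrm{TV}(P,P^{u_l,A_l})/\delta$.

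The average of $n_i$ over a group is at most $M/n\le13b$. Lemma 1 and Jensen's inequality therefore bound the averaged exit probability by $O(hb/\sqrt B)$. This is at most $\gamma$, because $h^2b/\sqrt B\le b^{-1/2}$.

For $l=1$, apply the same argument to the first $M_0$ exchanges. Under $P_0$, these do not depend on $u_1=(A_0)$. This proves (8).

*Step 3: successive detections are separated.* Put $\sigma=\lfloor n/100\rfloor$. For $0\le j<h$, call $j$ *bad* if

$$\min_{l>j}T_l\le\min(T_j+\sigma,M),$$

and *good* otherwise. We first bound the probability of this event under $P_j$. On it, let $l>j$ be the smallest index attaining the minimum on the left. There are three cases.

- Suppose $l\ge j+2$. At time $T_l$, none of the plants $j+1,\dots,l-1$ has been detected. By (7) and (8), each such $l$ contributes at most $(1-\delta)^{-h}P_{l-2}(T_l<\infty)\le2\gamma$.
- Suppose $l=j+1$ and $T_{j+1}\le T_j$. For $j=0$, the probability is at most $\gamma$ by (8). For $j\ge1$, the inequality is strict because $I_j\ne I_{j+1}$. Then (7) bounds the probability by $(1+\delta)P_{j-1}(T_{j+1}<\infty)\le2\gamma$.
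- Suppose $l=j+1$ and $T_j<T_{j+1}\le T_j+\sigma$. Then $I_{j+1}$ is contacted in one of the $\sigma$ exchanges after $T_j$. Under $P_j$, this player is uniform in its group and independent of $(\pi,T_j)$. The probability is at most $\sigma/n$.

Thus $P_j(j\text{ bad})\le2h\gamma+\sigma/n\le0.02$.

Given $Z$, the event that $j$ is good is decided at the stopping time $\min(T_j+\sigma,M)$. On this event, (7) holds at that time for every $l>j$. Hence

$$P_h(j\text{ good})\ge(1-\delta)^h\cdot0.98\ge0.97.$$

*Step 4: conclusion.* By Markov's inequality, with $P_h$-probability at least $0.91$, the index $0$ is good and at least $h/2$ indices are good. Suppose also that $T_h<\infty$. Then every good $j$ satisfies $T_l\ge T_j+\sigma+1$ for all $l>j$. Chaining these inequalities gives

$$M\ge T_h\ge M_0+(\sigma+1)h/2>M_0+nh/200,$$

which is impossible. So $P_h(T_h<\infty)\le0.09$.

Under $P_{h-1}$, the guess is independent of $A_h$. By (7), the $P_h$-probability of a correct guess together with $T_h=\infty$ is at most $(1+\delta)/B\le0.01$. ∎

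### E. Embedding the Game in the EMP

Choose $2n$ participants as the players and one further participant as the *anchor*. For a sufficiently small absolute constant $c>0$, set

$$h=\begin{cases}\lfloor c\,dL/\log b\rfloor,&d\ge2,\\\lfloor cL/\log(bn)\rfloor,&d=1.\end{cases}\tag{9}$$

Assumption 1 gives $h\le L\le b$.

*Lemma 3:* Suppose $h\ge1$. For a suitable alphabet with $B\ge b^7$, every input of the game defines a feasible instance of (1) with the following properties.

- Each player's data depend only on its table.
- The anchor's data depend only on $(Y,A_0)$.
- All remaining participants have $\Omega_i=\{0\}$ and $W_i=0$.
- The anchor's output in any $\varepsilon$-dispatch, together with $(Y,A_0)$, determines $A_h$.

If $d\ge2$, every player's region contains $0$.

*Proof:* We construct convex functions $f_i$ of the price and then take conjugates.

*Step 1: geometry.* Put $d'=\max(d-1,1)$, $g=\lceil b^{7/d'}\rceil$ and $\mathcal A=\{0,\dots,g-1\}^{d'}$. Identify the bits $0,1$ with two distinct letters. Set

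$$\bar k=2h+1,\qquad\omega=\begin{cases}1/2,&d\ge2,\\1/(2\bar k(2n+1)),&d=1,\end{cases}\qquad\theta=\frac{\omega}{8d'g},\qquad\kappa_k=(1-\omega)^k.$$

Note that $\sum_{k<\bar k}\omega\kappa_k=1-\kappa_{\bar k}$.

A *position* is a word $w$ of length $k\le\bar k$ whose even-numbered letters are bits. Let $u(w)$ be the word formed by its odd-numbered letters. Define points of $\mathbb R^{d'}$ by

$$p(w)=\sum_{l=1}^k\theta^lw_l,\qquad z(w,a)=p(w)-(\omega^{-1}-1)\theta^{k+1}a.$$

Since $1/\theta$ is an integer larger than $g$, distinct positions of length $k$ have points $p(w)$ at distance at least $\theta^k$. Also, for every letter $a$ and every extension $w'$ of $w$,

$$\|z(w,a)-p(w)\|\le\theta^k/8,\qquad\|p(w')-p(w)\|\le\theta^k/8.\tag{10}$$

For $d\ge2$, write the price as $y=(s,t)\in\mathbb R^{d-1}\times\mathbb R$ and put $\tau=t-\|s\|^2$. For $d=1$, write $y=s$ and put $\tau=0$. For a position $w$ of length $k<\bar k$, define the *hinge*

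$$\phi_{w,a}(y)=\omega\kappa_k\big(\theta^{2k}/4-\|s-z(w,a)\|^2-\tau\big)_+.\tag{11}$$

*Step 2: the local functions.* The anchor holds $\phi_{w,A_0}$ for the empty word $w$, and $\phi_{w,Y_{u(w)}}$ for every position of odd length less than $\bar k$. For a position $w$ of positive even length, player $i$ holds $\phi_{w,a}$ exactly when

$$X_{i,u(w)}=(\text{last letter of }w,\ a).$$

Let $\psi_i$ be the sum, over $k<\bar k$, of the pointwise maximum of the hinges that $i$ holds at length $k$. An empty maximum is zero.

Let $d\ge2$. Each hinge is then the positive part of an affine function of $(s,t)$, so $\psi_i$ is convex. Give each player $f_i=\psi_i$. Give the anchor

$$f_i=\psi_i+\|s\|^2+(1-\kappa_{\bar k})|\tau|.$$

The function $\|s\|^2+|\tau|=\max(t,2\|s\|^2-t)$ is convex. So the anchor's function remains convex after subtracting $\kappa\|s\|^2$, where $\kappa=\kappa_{\bar k}$.

Let $d=1$. Give the anchor and each player $f_i=\psi_i+s^2/(2n+1)$. Each $\phi_{w,a}+\omega\kappa_ks^2$ is a maximum of convex functions. Hence $\psi_i+\bar k\omega s^2$ is convex. Thus $f_i-\kappa s^2$ is convex, where now $\kappa=1/(2(2n+1))$.

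*Step 3: the optimal price.* Consider the position

$$w^*=(A_0,Y_{u_1},A_1,\dots,Y_{u_h},A_h).$$

At each proper prefix of $w^*$, exactly one hinge is held among all participants, and its letter is the next letter of $w^*$. For the players this holds because every nonempty unplanted entry at $u_l$ has first component $1-Y_{u_l}$.

Let $y^*$ be the price with $s=p(w^*)$ and $\tau=0$. Let $w$ have length $k$. If $w$ is a prefix of $w^*$, then (10) gives $\|p(w^*)-z(w,a)\|\le\theta^k/4$. Otherwise this distance is at least $3\theta^k/4$. So the hinges at prefixes of $w^*$ are positive at $y^*$, and all other hinges vanish there.

Write $p_k$ and $z_k$ for the points $p$ and $z$ along $w^*$. Keeping only the prefix hinges and dropping their positive parts gives

$$\sum_if_i(y)\ge\|s\|^2+\sum_{k<\bar k}\omega\kappa_k\big(\theta^{2k}/4-\|s-z_k\|^2\big)+(1-\kappa_{\bar k})(|\tau|-\tau),\tag{12}$$

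with equality at $y^*$. Since $p_k-\omega z_k=(1-\omega)p_{k+1}$,

$$\kappa_k\|s-p_k\|^2-\omega\kappa_k\|s-z_k\|^2=\kappa_{k+1}\|s-p_{k+1}\|^2+\text{constant}.$$

Starting from $p_0=0$, the right side of (12) therefore equals

$$\kappa_{\bar k}\|s-p(w^*)\|^2+(1-\kappa_{\bar k})(|\tau|-\tau)+\text{constant}.$$

It follows that $y^*$ minimizes $\sum_if_i$.

*Step 4: costs and regions.* By (10), $\|z(w,a)\|\le1/4$ and $\|y^*\|<1$. On the closed unit ball, $0\le f_i\le10$ and all subgradients of $f_i$ have norm at most $10$. Put $\bar f_i=f_i/10$. Let $\Omega_i$ be the convex hull of the subgradients of $\bar f_i$ on this ball. Let $W_i$ be the convex conjugate of $\bar f_i$, restricted to $\Omega_i$.

The set $\Omega_i$ is compact and lies in $[-1,1]^d$. The conjugate is at most $1$ at the subgradients, and hence on their convex hull. It is at least $-\bar f_i(0)\ge-1$ everywhere. So the data are admissible.

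Since $0\in\sum_i\partial\bar f_i(y^*)$, the instance is feasible, and Fenchel's inequality gives $\mathrm{OPT}=-\sum_i\bar f_i(y^*)$. If $d\ge2$, a player's function attains its minimum value zero at $(s,t)=(0,1)$, so $0\in\Omega_i$.

*Step 5: decoding.* Every $\varepsilon$-dispatch satisfies

$$\sum_i\big[W_i(x_i)+\bar f_i(y^*)-\langle y^*,x_i\rangle\big]\le2\varepsilon.$$

Each bracket is nonnegative, so the anchor's bracket is at most $2\varepsilon$.

Suppose that the same anchor output also had this property at the price $y'$ of another position of length $\bar k$. Average the two inequalities and apply Fenchel's inequality at the midpoint. For the anchor's function, this gives

$$\frac{\kappa\theta^{2\bar k}}{40}\le\frac{\bar f_i(y^*)+\bar f_i(y')}2-\bar f_i\Big(\frac{y^*+y'}2\Big)\le2\varepsilon.$$

Hence the output identifies $w^*$, and so $A_h$, whenever $\varepsilon<\kappa\theta^{2\bar k}/80$.

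For $d\ge2$, Assumption 1 gives $\log(1/\theta)=O((\log b)/d)$, and $\log(1/\kappa)=\bar k$. Therefore $\log(80/(\kappa\theta^{2\bar k}))=O(h(\log b)/d)$. For $d=1$, this logarithm is $O(h\log(bn))$. In both cases it is less than $L$ when $c$ in (9) is small enough. ∎

### F. Proofs of Theorems 1–3

The upper bounds were proved in Appendices B and C.

*1) The term $N$.* Let $e_1$ be the first coordinate vector. Give $\lceil N/2\rceil$ participants the region $[-1,1]e_1$. Give all others the region $\{e_1\}$ in one instance and $\{-e_1\}$ in a second instance. Let all costs be $\|x\|^2/d$.

Run both instances with the same seed. With probability at least $1/3$, both outputs are correct. In that case at least $\lfloor N/2\rfloor-\varepsilon$ of the flexible participants have different outputs in the two runs. Each of them must receive a packet in at least one run. Hence $E_{\rm ev}=\Omega(N)$. This settles Theorems 1, 2 and 3(b) whenever the relevant $h$ in (9) is zero, so assume $h\ge1$ below.

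*2) From a network algorithm to the game.* Run a correct algorithm on the instances of Lemma 3. The coordinator simulates the anchor and every participant that is not a player. Silence is handled by time stamps, a standard device for protocols with synchronized clocks [26].

The coordinator first asks each player for the slot, link and content of the next packet it would send if it received nothing further. These $2n$ exchanges do not use $A_0$ and belong to the preparation. The coordinator then advances through the slots. Whenever a player's planned packet is sent, one exchange obtains that player's next plan. After all packets of a slot have been collected, each packet addressed to a player is delivered in one exchange, and the player replies with its updated plan.

Every query and reply fits in $3b$ bits. The simulation is exact, and it uses one exchange for each sending or reception by a player.

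By Lemma 3, the coordinator finds $A_h$ with probability at least $2/3$. By Lemma 2, stopping it after $nh/200$ nonpreparatory exchanges leaves a success probability of at most $1/10$. It must therefore exceed that number with probability greater than $1/2$. Thus, averaged over the game inputs and the seed,

$$\mathbb E[\text{number of sendings and receptions by players}]\ge nh/400.\tag{13}$$

In particular, some instance needs at least $nh/800$ packets in expectation.

*3) Theorem 1.* Take $n=\lfloor(N-1)/2\rfloor\ge N/4$ in (9) and (13). This gives $E_{\rm ev}=\Omega(NdL/\log b)$. Part 1), Appendix B and $E_{\rm ev}\le E_{\rm tt}$ complete the proof.

*4) Theorem 2.* The same choice of $n$ gives the general lower bound on $E_{\rm ev}$.

Consider a time-triggered algorithm of cost $E$. Its traffic does not depend on the instance. The two least active participants have at most $4E/N$ expected sendings and receptions in total. Make them the players, with $n=1$. Then (9) and (13) give $E=\Omega(NL/\log b)$.

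On a path, consider any correct algorithm of cost $E$. Take $n=1$, with the players at the ends and the anchor in the middle. On each side of the anchor, choose the link with the least expected traffic under the game distribution. These two links carry $O(E/N)$ packets in expectation. Let each player simulate the whole segment beyond its chosen link, so that exchanges are needed only for packets crossing that link. The argument for (13) again gives $E=\Omega(NL/\log b)$.

*5) Theorem 3(a).* Let the MN agent be the anchor and take $n=\lfloor(N-1)/2\rfloor$. The condition $dL\ge C_1\log b$ ensures $h\ge1$. By Lemma 3, the islanded instance is feasible. Simulating the islanded stage does not require $A_0$, and it takes at most $2n+2Nb\le12nb$ exchanges. It therefore fits in the preparation, and (13) counts only packets sent after the switch.

*6) Theorem 3(b).* Apply Lemma 3 with $d-1\ge2$ carriers, accuracy $\varepsilon^{1/3}$ and $n=\lfloor(N-3)/2\rfloor\ge N/6$. Let $\mathrm{OPT}$ be the value of this instance. At least two participants are unused.

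Use the last carrier as a fuel. Replace the region of the anchor and of each player by the compact convex set

$$\sqrt\varepsilon\,\{(x,-\zeta):x\in\Omega_i,\ W_i(x)\le\zeta\le1\}.$$

Give one unused participant the fixed load $\{(0,-1/2)\}$ and another the supply region $\{0\}\times[0,1]$. Give the rest the region $\{0\}$. Let all costs be $\|\cdot\|^2/d$. The new instance is feasible, because $N\sqrt\varepsilon\le1/2$.

In any allocation with mismatch at most $\varepsilon$, the fuel supply is within $\varepsilon$ of $1/2+\sqrt\varepsilon\sum_i\zeta_i$. Hence $d$ times the total cost equals

$$\tfrac12+\sqrt\varepsilon\sum_i\zeta_i+O(dN^2\varepsilon).$$

Compare an $\varepsilon$-dispatch with the allocation obtained from an optimum of the original instance. This gives

$$\sum_iW_i(x_i)\le\sum_i\zeta_i\le\mathrm{OPT}+O(dN^2\sqrt\varepsilon),\qquad\Big\|\sum_ix_i\Big\|\le\sqrt\varepsilon.$$

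For $C_1$ large enough, $(x_i)$ is an $\varepsilon^{1/3}$-dispatch of the original instance. The transformation requires no communication. Therefore (13) gives $\Omega(NdL/\log b)$ packets. Part 1), which uses the same quadratic costs, supplies the term $N$. ∎
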